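\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\su}{\sigma_{\uparrow}}
\newcommand{\sd}{\sigma_{\downarrow}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\title{Noisy Links in Vertical Federated Learning:\\
Tight Black-Box Rates for Convex Lipschitz Losses}
\author{Claude}
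\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beznosikov et al.\ (2026) solve a saddle point form of Vertical Federated Learning (VFL) with $n$ devices when every message carries additive noise of variance $\sigma^2$. After $K$ iterations, their bound on the duality gap contains the term $\sqrt{(\lambda+n)\sigma^2D^2/K}$. Here $\lambda\ge1$ bounds the squared spectral norm of the data matrix and $D$ bounds the saddle point. We determine how far this term can be improved by black-box methods in unrestricted dimension. Such a method may be randomized and adaptive, but it accesses the data only through the noisy matrix-vector products, does not observe the noise, and sends queries of root-mean-square norm at most $D$. For the duality gap the term is optimal whenever it is below $D^2$, already for least squares. The training error behaves differently. For convex $D$-Lipschitz losses and convex regularizers minimized at zero, its minimax rate is
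\[
\Theta\Big(\min\Big\{D^2,\ \frac{\sqrt\lambda\,(D^2+\sigma^2)}{K}+\frac{\sqrt n\,\sigma D}{\sqrt K}\Big\}\Big).
\]
Thus the data matrix leaves the $K^{-1/2}$ term, but it multiplies the noise variance at order $K^{-1}$. The lower bounds hold for independent isotropic Gaussian noise. The upper bound is attained by a single-loop primal-dual method in which an exact change of variables moves the broadcast noise from the devices to the server.
\end{abstract}

\section{Introduction}

In VFL, the columns of a data matrix $A=[A_1,\dots,A_n]\in\R^{s\times d}$ belong to $n$ devices. The first device, which we call the server, also holds the labels. Training a linear model means solving
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\Big[f(x):=\ell(Ax)+r(x)\Big],\qquad r(x)=\sum_{i=1}^n r_i(x_i),
\end{equation}
where the labels are absorbed into the loss $\ell$. \citet{bez} apply \texttt{ExtraGradient} to the Lagrangian
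\begin{equation}\label{eq:lagr}
L(x,z,y)=\ell(z)+r(x)+\ip{y}{Ax-z}.
\end{equation}
The devices upload $A_ix_i$ and the server broadcasts $y$. A central argument for this reformulation is that additive noise in the messages leaves the gradients of $L$ unbiased. For smooth convex $\ell$ and $r$, and noise of variance $\sigma^2$ in each message, Section~3.6 of that paper proves
\begin{equation}\label{eq:source}
\E\gap=\mathcal O\bigg(\frac{(1+\sqrt\lambda+L_\ell+L_r)D^2}{K}+\sqrt{\frac{(\lambda+n)\sigma^2D^2}{K}}\bigg),\qquad \lambda=\lambda_{\max}(A^TA).
\end{equation}
The two directions of communication enter this estimate differently. The $n$ upload noises add up and give $n\sigma^2$. The broadcast noise is multiplied by $A^T$ and gives $\lambda\sigma^2$.

Standard stochastic saddle point methods \citep{jnt,clo} lead to the same noise term, because their bounds use only the variance of the gradient. Lower bounds for unstructured gradient noise do not show that this term is necessary. Here the noise passes through $A^T$, and the uploads offer a second view of the same matrix. For quadratic losses, structure of this kind is known to help \citep{dfb,fb}. We are not aware of a corresponding result when both $\ell$ and $r$ are general convex functions. Noisy channels have been studied for horizontal learning and gradient transmission \citep{amiri,jha}, and \citet{acc} obtain minimax rates for vertical linear regression under differential privacy. These works concern other models of communication. This leaves three questions:
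\begin{enumerate}\itshape
\item Can any method improve the noise term of \eqref{eq:source}?
\item Does the answer change if we need only a good model, without a dual certificate?
\item What is the optimal rate, and which method attains it?
\end{enumerate}

\subsection{Our contribution}

All results refer to the black-box methods of Definition~\ref{def:method}, and the lower bounds use sufficiently large dimension.

\smallskip\noindent$\bullet$ \textbf{Lower bound for the duality gap.} The noise term of \eqref{eq:source} cannot be improved while it is below $D^2$. The hard problems are least squares problems, so they satisfy the assumptions of \citet{bez} (Theorem~\ref{th:gap}).

\smallskip\noindent$\bullet$ \textbf{Lower bound for the training error.} For convex Lipschitz losses, Gaussian broadcast noise multiplies the deterministic complexity by $1+\sigma^2/D^2$, even if the uploads are exact. It also creates a statistical error that does not involve $\lambda$ (Theorem~\ref{th:lower}).

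\smallskip\noindent$\bullet$ \textbf{Optimal method.} For convex Lipschitz losses and convex regularizers minimized at zero, we match this lower bound up to an absolute constant (Theorem~\ref{th:upper}). To reach training error $\varepsilon$, the term $\lambda\sigma^2D^2/\varepsilon^2$ in the complexity given by \eqref{eq:source} can be replaced by $\sqrt\lambda\,\sigma^2/\varepsilon$, and the resulting complexity is optimal (Corollary~\ref{cor}).

\subsection{Technical preliminaries}

The symbol $\|\cdot\|$ denotes the Euclidean norm, and $\|\cdot\|_{\rm op}$ denotes the spectral norm. We write $\prox_{\gamma\phi}(x)=\arg\min_w\{\gamma\phi(w)+\frac12\|w-x\|^2\}$ and $f^*=\min f$. The letter $c$ stands for positive absolute constants. We keep separate radii for the three variables of \eqref{eq:lagr}.

\begin{assumption}\label{as:problem}
The loss $\ell:\R^s\to\R$ is convex and $D_y$-Lipschitz. Each $r_i$ is proper, closed, convex and minimized at $0$. We have $\lambda_{\max}(A^TA)\le\lambda$, and \eqref{eq:problem} has a solution $x^*$ with $\|x^*\|\le D_x$ and $\|Ax^*\|\le D_z$. The parameters are positive and satisfy $D_z\le\sqrt\lambda D_x$.
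\end{assumption}

The last inequality loses no generality, because $\|Ax^*\|\le\sqrt\lambda D_x$. Under Assumption~\ref{as:problem}, $L$ has a saddle point $(x^*,Ax^*,y^*)$ with $\|y^*\|\le D_y$. The normalization of \eqref{eq:source} corresponds to $D_x=D_z=D_y=D$ and $\lambda\ge1$. In this normalization,
\[
\gap(x,z,y)=\max_{\|\tilde y\|\le D}L(x,z,\tilde y)-\min_{\|\tilde x\|\le D,\ \|\tilde z\|\le D}L(\tilde x,\tilde z,y).
\]

\section{Noisy Links and Lower Bounds}

\textbf{Model.} We keep the two communication steps of \citet{bez} and allow arbitrary computation between them.

\begin{definition}\label{def:method}
A \emph{black-box method} knows $\ell$, $r$ and all parameters. It accesses $A$ through at most $K$ calls of each of the following two types, in any order:
\[
\text{uplink: } p\in\R^d\ \mapsto\ Ap+\xi,\qquad\qquad
\text{downlink: } q\in\R^s\ \mapsto\ A^T(q+\zeta).
\]
Its queries and its output are measurable functions of the previous answers and of a random seed. On every problem of the class considered, the queries obey the power bounds
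\begin{equation}\label{eq:power}
\E\sum_k\|p^k\|^2\le KD_x^2,\qquad \E\sum_k\|q^k\|^2\le KD_y^2 .
\end{equation}
\end{definition}

\begin{assumption}\label{as:noise}
Given the past and the current query, $\xi$ and $\zeta$ have mean zero and satisfy $\E\|\xi\|^2\le\su^2$ and $\E\|\zeta\|^2\le\sd^2$.
\end{assumption}

By \emph{Gaussian noise} we mean the special case of independent vectors $\xi\sim\mathcal N(0,\su^2I/s)$ and $\zeta\sim\mathcal N(0,\sd^2I/s)$. The setting of \eqref{eq:source} has $\su^2=n\sigma^2$ and $\sd^2=\sigma^2$.

Some power bound is needed, since otherwise scaling the queries would remove the noise. Changing \eqref{eq:power} by a constant factor is equivalent to changing the noise levels by a constant factor. Definition~\ref{def:method} pools the knowledge of all parties, which strengthens the lower bounds. It excludes methods that use the realizations of the noise, or in which the devices decode the broadcast or perform other computations with $A_i$. We treat the noise levels as given and make no claim about privacy.

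\subsection{Lower bound for the duality gap}

\begin{theorem}\label{th:gap}
Let $D_x=D_z=D_y=D$ and $\lambda\ge1$. Consider the problems with $\ell(z)=\frac12\|z-b\|^2$, $r=0$, $\lambda_{\max}(A^TA)\le\lambda$, and a saddle point whose three components have norm at most $D$. For every $K\ge1$ and every black-box method with output $(\bar x,\bar z,\bar y)$, there is such a problem on which, under Gaussian noise,
\[
\E\gap(\bar x,\bar z,\bar y)\ge c\,\min\Big\{D^2,\ \frac{(\sqrt\lambda\,\sd+\su)D}{\sqrt K}\Big\}.
\]
\end{theorem}

The proof is given in Appendix~\ref{app:gap}. For $\sd=\sigma$ and $\su=\sqrt n\sigma$, the second expression is the noise term of \eqref{eq:source} up to a constant. The factor $\sqrt\lambda$ comes from the dual output. A small gap requires $A^T\bar y\approx0$, and the downlink locates such a vector only to accuracy $\sd/\sqrt K$.

\subsection{Lower bound for the training error}

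Define
\[
\cE_K=\min\bigg\{D_yD_z,\ \ \frac{\sqrt\lambda D_xD_y}{K}\Big(1+\frac{\sd^2}{D_y^2}\Big)+\frac{D_z\sd+D_y\su}{\sqrt K}\bigg\}.
\]

\begin{theorem}\label{th:lower}
Fix the parameters of Assumption~\ref{as:problem}, noise levels $\su,\sd\ge0$, and $K\ge1$. For every black-box method with output $\bar x$, there is a problem satisfying Assumption~\ref{as:problem}, with $r=0$, on which, under Gaussian noise,
\[
\E f(\bar x)-f^*\ge c\,\cE_K .
\]
\end{theorem}

The proof is given in Appendix~\ref{app:lower}. Without noise, the bound is known. It goes back to \citet{nem} and \citet{ox} for deterministic methods, and randomized matrix-vector lower bounds were proved by \citet{dem} and \citet{shamir}. For partitioned features, see also \citet{clz}.

The main new term is $\sqrt\lambda D_x\sd^2/(D_yK)$. Multiplicative slowdowns are known for stochastic and compressed oracles \citep{arj,huang}, where the randomness is chosen to erase the next coordinate of a chain. Gaussian noise erases nothing. Each answer carries a little information about the next coordinate, and an exact uplink lets the method feed this information back. We control this process with an exponentially weighted potential on the span of the answers. A broadcast $q$ can multiply the potential only by roughly $\exp(\mathcal O(\|q\|^2/\sd^2))$. The reduction to spans uses rotational invariance, following \citet{bhsw} and \citet{chewi}.

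\section{Reformulation with Reference Variables and an Optimal Method}

\textbf{Filtering the broadcast.} The dual iterates of a primal-dual method move slowly: their squared increments have a bounded sum. The server can therefore amplify the increments by a factor $1/\alpha\approx\sqrt K$ within its power budget. It sends $q^k=y^k+(y^{k+1}-y^k)/\alpha$, and the devices average what they receive with rate $\alpha$. This is the pre-emphasis filter of analog transmission; see \citet{saha} for the related use of differences in decentralized optimization. The devices then hold $A^T(y^k+e^k)$, where
\begin{equation}\label{eq:e}
e^0=0,\qquad e^{k+1}=(1-\alpha)e^k+\alpha\zeta^k .
\end{equation}
The error $e^k$ is smaller than $\zeta^k$, but it is correlated with the iterates, so the usual stochastic analysis does not apply.

\textbf{Reformulation.} To absorb this error, we give the server two reference variables $v$ and $u$ and consider
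\begin{equation}\label{eq:ext}
\min_{x,z,v}\ \max_{y,u}\ \Big[L(x,z,y)+\frac{\alpha}{2\gamma_z}\|z-v\|^2-\frac{\alpha}{4\gamma_y}\|y-u\|^2\Big].
\end{equation}
Algorithm~\ref{alg} applies the primal-dual iteration of \citet{condat}, \citet{vu} and \citet{cp} to \eqref{eq:ext}, with the filtered broadcast. Reference points also appear in the variance-reduced methods of \citet{am} and \citet{bez}. Those methods need exact products at the reference points, whereas here every product is noisy.

\begin{algorithm}[h]
\caption{Primal-dual method with a filtered broadcast for \eqref{eq:ext}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $\gamma_x,\gamma_z,\gamma_y,\alpha>0$ and $N\ge1$; all variables start at zero
\For{$k=0$ \textbf{to} $N-1$}
\State Devices: $x_i^{k+1}=\prox_{\gamma_xr_i}(x_i^k-\gamma_xg_i^k)$ and $p_i^k=2x_i^{k+1}-x_i^k$
\State Devices upload $A_ip_i^k$; the server obtains $Ap^k+\xi^k$
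\State Server: $z^{k+1}=\prox_{\gamma_z\ell}\big(z^k+\gamma_zy^k-\alpha(z^k-v^k)\big)$ and $v^{k+1}=v^k+\alpha(z^k-v^k)$
\State Server: $y^{k+1}=y^k+\gamma_y(Ap^k+\xi^k-2z^{k+1}+z^k)-\frac\alpha2(y^k-u^k)$
\State Server: $u^{k+1}=u^k+\frac\alpha2(y^k-u^k)$
\State Server broadcasts $q^k=y^k+(y^{k+1}-y^k)/\alpha$
\State Devices: $g_i^{k+1}=(1-\alpha)g_i^k+\alpha A_i^T(q^k+\zeta^k)$
\EndFor
\State \textbf{Output:} $\bar x=\frac1N\sum_{k=1}^Nx^k$
\end{algorithmic}
\end{algorithm}

The rates $\alpha$ and $\alpha/2$ of the reference variables are chosen so that $e^k$ cancels exactly.

\begin{lemma}\label{lem:transfer}
Put $\hat y^k=y^k+e^k$, $\hat u^k=u^k-e^k$ and $\hat v^k=v^k-(\gamma_z/\alpha)e^k$. The iterates of Algorithm~\ref{alg} satisfy
\begin{align*}
x^{k+1}&=\prox_{\gamma_xr}(x^k-\gamma_xA^T\hat y^k),\\
z^{k+1}&=\prox_{\gamma_z\ell}\big(z^k+\gamma_z\hat y^k-\alpha(z^k-\hat v^k)\big),\\
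\hat v^{k+1}&=\hat v^k+\alpha(z^k-\hat v^k)-\gamma_z\zeta^k,\\
\hat y^{k+1}&=\hat y^k+\gamma_y(Ap^k-2z^{k+1}+z^k)-\tfrac\alpha2(\hat y^k-\hat u^k)+\gamma_y\xi^k+\alpha\zeta^k,\\
\hat u^{k+1}&=\hat u^k+\tfrac\alpha2(\hat y^k-\hat u^k)-\alpha\zeta^k .
\end{align*}
\end{lemma}

In the new variables the $x$-update is exact. The remaining noise has conditional mean zero and is never multiplied by $A^T$. The price is that no party knows the effective dual iterate $\hat y^k$. This is why the method can escape Theorem~\ref{th:gap}.

\begin{theorem}\label{th:upper}
Let Assumptions~\ref{as:problem} and~\ref{as:noise} hold, in any dimension.
\begin{enumerate}
\item[(a)] Suppose $\sd\le D_y$. Put $B=6\sqrt\lambda D_xD_y+\sqrt N(D_z\sd+D_y\su)$ and run Algorithm~\ref{alg} with
\[
\gamma_x=\frac{D_x^2}{B},\qquad\gamma_z=\frac{D_z^2}{B},\qquad\gamma_y=\frac{D_y^2}{B},\qquad\alpha=\frac1{4\sqrt N}.
\]
Then $\E f(\bar x)-f^*\le 9B/N$. Moreover, $\E\sum_k\|p^k\|^2\le 32^2ND_x^2$ and $\E\sum_k\|q^k\|^2\le 32^2ND_y^2$.
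\item[(b)] For all $\su,\sd\ge0$ and $K\ge1$, there is a black-box method with $\E f(\bar x)-f^*=\mathcal O(\cE_K)$. It either returns $0$ or runs Algorithm~\ref{alg} with scaled and repeated messages.
\end{enumerate}
\end{theorem}

The proofs of Lemma~\ref{lem:transfer} and Theorem~\ref{th:upper} are in Appendix~\ref{app:upper}. Together, Theorems~\ref{th:lower} and~\ref{th:upper} show that $\cE_K$ is the minimax training error.

\begin{corollary}\label{cor}
Let $D_x=D_z=D_y=D$, $\lambda\ge1$, $\sd=\sigma$, $\su=\sqrt n\sigma$ and $\varepsilon\le cD^2$. Under Assumptions~\ref{as:problem} and~\ref{as:noise}, the number of calls that a black-box method needs for worst-case expected training error $\varepsilon$ is
\[
\Theta\Big(\frac{\sqrt\lambda\,(D^2+\sigma^2)}{\varepsilon}+\frac{n\sigma^2D^2}{\varepsilon^2}\Big).
\]
\end{corollary}

For $\sigma>0$ and small $\varepsilon$, this is smaller than the complexity given by \eqref{eq:source} by a factor of order $1+\lambda/n$. Theorem~\ref{th:gap} shows that no such gain is possible for the duality gap.

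Part (a) of Theorem~\ref{th:upper} extends to convex losses that are not Lipschitz, such as least squares. If $L$ has a saddle point within the radii $D_x,D_z,D_y$, the same proof gives
\[
\E\big[\ell(\bar z)+r(\bar x)-f^*+D_y\|A\bar x-\bar z\|\big]\le 9B/N,\qquad \bar z=\tfrac1N\textstyle\sum_{k=1}^Nz^k .
\]
This is the primal criterion that \citet{bez} discuss as an alternative to the gap. The hard losses in Theorem~\ref{th:lower} are nonsmooth, and we do not determine the minimax training error for smooth losses.

\appendix
\section{Missing Proofs}

The lower bounds use random problems. The error criteria are nonnegative on admissible problems. Hence it suffices to show that, with probability at least $3/4$, the problem is admissible and the error is at least the claimed value. By \eqref{eq:power} and Markov's inequality, each of the events
\begin{equation}\label{eq:markov}
\sum_k\|p^k\|^2\le8KD_x^2,\qquad\sum_k\|q^k\|^2\le8KD_y^2
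\end{equation}
has probability at least $7/8$ on every admissible problem. Each construction uses only one of these events.

\subsection{On a hidden row or column}

For $w\in\R^{d+1}$, let $w'$ denote its first $d$ coordinates and $w_\circ$ its last coordinate. Let $e_\circ$ be the last basis vector. For $a>0$ and $h\sim\mathcal N(0,I_d/d)$, define
\begin{align*}
A_\downarrow&=a\begin{pmatrix}I_d\\ \theta_\downarrow h^T\end{pmatrix},
&\theta_\downarrow&=\min\Big\{1,\frac{\sd}{3D_y\sqrt K}\Big\},\\
A_\uparrow&=a\begin{pmatrix}I_d&\theta_\uparrow h\\0&1\end{pmatrix},
&\theta_\uparrow&=\min\Big\{1,\frac{\su}{3aD_x\sqrt K}\Big\}.
\end{align*}
We use $A_\downarrow$ only if $\sd>0$ and $A_\uparrow$ only if $\su>0$, since otherwise the corresponding term of the bound is zero. Call $h$ \emph{regular} if $0.99\le\|h\|\le1.01$. For regular $h$, we have $\|A_\downarrow\|_{\rm op}\le1.5a$ and $\|A_\uparrow\|_{\rm op}\le3a$.

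\begin{lemma}\label{lem:hidden}
Let $A$ be $A_\downarrow$ or $A_\uparrow$, let $\ell$ and $r$ be independent of $h$, and let the noise be Gaussian. Suppose that a method obeys \eqref{eq:power} for every regular $h$ and computes a vector $\bar h\in\R^d$. If $d$ is large enough, then with probability at least $3/4$ the vector $h$ is regular and $\dist(h,\spn\{\bar h\})\ge2/3$.
\end{lemma}

\begin{proof}
For $A_\downarrow$, reveal to the method all vectors $\xi^k$ and all coordinates $\zeta^k_\circ$. An uplink call is then an exact measurement of one linear functional of $h$. A downlink call is equivalent to observing
\[
t_kh+\mathcal N\big(0,\tau^2I_d/(d+1)\big),\qquad t_k=\theta_\downarrow(q^k_\circ+\zeta^k_\circ),\quad\tau=\sd,
\]
where $t_k$ is known. For $A_\uparrow$, reveal all $\zeta^k$. The two types of calls exchange roles, with $t_k=a\theta_\uparrow p^k_\circ$ and $\tau=\su$.

As $d\to\infty$, the vector $h$ is regular with probability $1-o(1)$, and $\sum_k(\zeta^k_\circ)^2\to0$ in probability. Since $\sqrt8<3$, \eqref{eq:markov} shows that, with probability at least $7/8-o(1)$, $h$ is regular and $\sum_kt_k^2\le\tau^2$.

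Given all observations, $h$ is Gaussian with covariance
\[
\Big(d+(d+1)\sum_kt_k^2/\tau^2\Big)^{-1}\Pi,
\]
where $\Pi$ is the orthogonal projector onto the complement of the at most $K$ exactly measured directions. Adaptivity does not affect this formula, since each query is a function of earlier observations and the seed. If $\sum_kt_k^2\le\tau^2$, the scalar factor is at least $1/(2d+1)$. Project $h$ onto the complement of those directions and of $\bar h$. A noncentral chi-square variable stochastically dominates the central one, so $\dist(h,\spn\{\bar h\})^2$ conditionally dominates $\chi^2_{d-K-1}/(2d+1)$. This variable tends to $1/2>4/9$ in probability.
\end{proof}

\subsection{Proof of Theorem~\ref{th:gap}}\label{app:gap}

We treat the two noise terms separately. In both cases we work on the event of Lemma~\ref{lem:hidden}.

\textbf{Downlink.} Take $A=A_\downarrow$, $a=\sqrt\lambda/2$, $b=(D/4)e_\circ$ and $\bar h=\bar y'$. The saddle point has $z^*$ equal to the projection of $b$ onto the range of $A$, and $y^*=z^*-b$. Thus $\|z^*\|,\|y^*\|\le D/4$ and $\|x^*\|\le\|z^*\|/a\le D/2$. The kernel of $A^T$ is spanned by $(-\theta_\downarrow h,1)$, so
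\[
f^*=\frac{D^2}{32(1+\theta_\downarrow^2\|h\|^2)}\ge\frac{D^2}{66}.
\]
Since $L(\bar x,\bar z,y^*)\ge f^*$, we have $\gap\ge f^*-L(\tilde x,\tilde z,\bar y)$ whenever $\|\tilde x\|,\|\tilde z\|\le D$. The choice $(\tilde x,\tilde z)=(0,b)$ gives
\[
\gap\ge D^2/66-D|\bar y_\circ|/4 .
\]
Next choose $\tilde z=z^*$, and let $\tilde x$ be $x^*$ shifted by $D/2$ in the direction of $-A^T\bar y$. This gives
\[
\gap\ge\frac D2\|A^T\bar y\|=\frac{Da}2\|\bar y'+\theta_\downarrow\bar y_\circ h\|\ge\frac{\sqrt\lambda\,\theta_\downarrow D|\bar y_\circ|}6 .
\]
Use the first estimate if $|\bar y_\circ|\le D/33$ and the second otherwise. Then $\gap\ge cD^2\min\{1,\sqrt\lambda\theta_\downarrow\}$. As $\lambda\ge1$, this is at least $c\min\{D^2,\sqrt\lambda\sd D/\sqrt K\}$.

\textbf{Uplink.} Take $A=A_\uparrow$, $a=1/3$, $b=(D/6)e_\circ$ and $\bar h=a\bar x'-\bar z'$. The saddle point is $x^*=(D/2)(-\theta_\uparrow h,1)$, $z^*=b$, $y^*=0$. Since $L(x^*,z^*,\bar y)=0$,
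\[
\gap\ge\tfrac12\|\bar z-b\|^2+D\|A\bar x-\bar z\| .
\]
If $|\bar x_\circ|\ge D/4$, then $\|A\bar x-\bar z\|\ge\|\bar h+a\theta_\uparrow\bar x_\circ h\|\ge\theta_\uparrow D/18$. Otherwise $\|A\bar x-b\|\ge D/12$, so one of the two norms in the display is at least $D/24$. In either case $\gap\ge c\theta_\uparrow D^2=c\min\{D^2,\su D/\sqrt K\}$.

Taking the worse of the two constructions proves the theorem. \qed

\subsection{Proof of Theorem~\ref{th:lower}}\label{app:lower}

We prove one bound for each of the three summands in $\cE_K$, each truncated at $D_yD_z$. Their maximum is at least $\cE_K/3$. Throughout, $r=0$.

\subsubsection*{The terms of order $K^{-1/2}$}

Put $a=D_z/(3D_x)$, so that $3a\le\sqrt\lambda$. We apply Lemma~\ref{lem:hidden}.

\textbf{Downlink.} Take $A=A_\downarrow$, $\bar h=\bar x$, and the $D_y$-Lipschitz loss
\[
\ell(z)=\frac{D_y}3\Big[2\big(\|z'\|-aD_x\big)_+-z_\circ\Big].
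\]
Then $f(x)=\frac{aD_y}3\big[2(\|x\|-D_x)_+-\theta_\downarrow\ip hx\big]$. For regular $h$, the minimizer is $x^*=D_xh/\|h\|$. It satisfies $\|Ax^*\|\le D_z$, and $f^*\le-0.99\,\theta_\downarrow D_yD_z/9$. On the event of the lemma,
\[
\ip h{\bar x}\le\sqrt{1.01^2-4/9}\;\|\bar x\|\le0.76\|\bar x\|,
\]
so $f(\bar x)\ge-0.76\,\theta_\downarrow D_yD_z/9$. The error is therefore at least
\[
\theta_\downarrow D_yD_z/40\ge c\min\{D_yD_z,\ D_z\sd/\sqrt K\}.
\]

\textbf{Uplink.} Take $A=A_\uparrow$, $\bar h=\bar x'$, and $\ell(z)=D_y\|z-b\|$ with $b=(aD_x/2)e_\circ$. The point $x^*=(D_x/2)(-\theta_\uparrow h,1)$ solves $Ax^*=b$ and satisfies the radius bounds for regular $h$. Consider the event of the lemma. If $|\bar x_\circ|\ge D_x/4$, the first $d$ coordinates of $A\bar x-b$ have norm at least $a\theta_\uparrow D_x/6$. Otherwise its last coordinate has absolute value at least $aD_x/4$. The error is therefore at least
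\[
\theta_\uparrow D_yD_z/18\ge c\min\{D_yD_z,\ D_y\su/\sqrt K\}.
\]

\subsubsection*{The term of order $K^{-1}$}

We may assume that the uplink is exact, since a method can add uplink noise itself.

\textbf{Step 1: the problem.} Let $C_0\ge2$ be a large absolute constant, and put
\[
T=\min\Big\{K+1,\ \big\lceil C_0(1+KD_y^2/\sd^2)\big\rceil\Big\},\qquad
\beta=\min\Big\{D_z,\ \frac{\sqrt\lambda D_x}{2T}\Big\}.
\]
If $\sd=0$, then $T=K+1$. Let $\delta=T^{-1/2}$ and define $J\in\R^{T\times T}$ by
\[
(Jw)_1=\delta w_1,\qquad (Jw)_t=w_t-w_{t-1}\quad(2\le t\le T).
\]
We have $(J^{-1}w)_t=w_1/\delta+w_2+\dots+w_t$. Direct calculation gives
\begin{equation}\label{eq:J}
\|J\|_{\rm op}\le2,\qquad\|J^{-1}e_1\|=T,\qquad\|J^{-1}\|_{\rm op}\le1.25\,T,\qquad\|J\|_F^2\ge T .
\end{equation}
The last inequality also gives $\|JJ^T\|_F^2\ge\|J\|_F^4/T\ge T$.

Take $s=d=Tm$ with $m$ large. Identify vectors with $T\times m$ matrices, equipped with the Frobenius norm. Let $E$ be the matrix with a single entry $1$ in position $(1,1)$. Let $U,V$ be independent uniformly random orthogonal maps of this space, and put
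\[
Ax=\tfrac{\sqrt\lambda}2\,U\big(J\cdot V^{-1}(x)\big),\qquad b=\beta\,U(E),\qquad\ell(z)=D_y\|z-b\| .
\]
By \eqref{eq:J}, every such problem satisfies Assumption~\ref{as:problem}, and $f^*=0$. We will show that, for large $m$,
\begin{equation}\label{eq:goal}
\|A\bar x-b\|>\beta/8\quad\text{with probability at least }3/4 .
\end{equation}
This suffices. Indeed, $1/T\ge1/(2K)$ and $1/T\ge c\min\{1,\sd^2/(KD_y^2)\}$. Since $D_z\le\sqrt\lambda D_x$, it follows that
\[
D_y\beta\ge c\min\Big\{D_yD_z,\ \frac{\sqrt\lambda D_xD_y}K\Big(1+\frac{\sd^2}{D_y^2}\Big)\Big\}.
\]

\textbf{Step 2: reduction to spans.} The \emph{internal form} of $x\in\R^d$ is $\tilde x=V^{-1}(x)$, and that of $y\in\R^s$ is $\tilde y=U^{-1}(y)$. We maintain two subspaces, starting from $\cX=\{0\}$ and $\cY=\spn\{E\}$. Each of the following operations uses a new matrix $\Gamma$.
\begin{enumerate}
\item Before an uplink query or the output, add $\Gamma$ to $\cX$ and $J\Gamma$ to $\cY$.
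\item Before a downlink query, add $\Gamma$ to $\cY$.
\item After a downlink query $q$, write $\tilde\zeta=\sd\Gamma/\sqrt{Tm}$. Add $J^T(\tilde q+\tilde\zeta)$ to $\cX$ and $JJ^T(\tilde q+\tilde\zeta)$ to $\cY$.
\end{enumerate}
These operations preserve the inclusion $J\cX\subseteq\cY$. We claim that the matrices $\Gamma$ can be chosen independent and standard Gaussian in such a way that the internal forms of all queries, all answers and the output lie in $\cX$ or $\cY$, respectively.

Call $b$ and all previous queries and answers \emph{exposed}. Let $\cF$ be generated by the seed, the exposed vectors, their internal forms, and the previous matrices $\Gamma$. We maintain the following property: given $\cF$, the maps $U,V$ are independent, and each is uniform among the orthogonal maps that send the internal forms of its exposed vectors to those vectors. This holds initially.

Consider a new uplink query or the output. It is $\cF$-measurable. Let $\mathcal K\subseteq\cX$ be the span of the internal forms of the exposed vectors in $\R^d$. The internal form of the new vector is a known element of $\mathcal K$ plus a known multiple of a vector $w$ that is conditionally uniform on the unit sphere of $\mathcal K^\perp$. If the multiple is zero, draw $w$ independently. Put $\Gamma=\chi w+\Gamma_{\mathcal K}$, where $\chi$ is an independent chi variable with $\dim\mathcal K^\perp$ degrees of freedom and $\Gamma_{\mathcal K}$ is an independent standard Gaussian vector in $\mathcal K$. Then $\Gamma$ is standard Gaussian given $\cF$, and the internal form lies in $\mathcal K+\spn\{\Gamma\}$. Revealing $\Gamma$ conditions $V$ only on this internal form, so the property persists. Downlink queries are treated in the same way with $U$.

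For the answers, note that $\tilde\zeta$ is isotropic Gaussian and independent of $(U,V,\cF)$. The internal form of an answer is a multiple of $J\tilde p\in\cY$ or of $J^T(\tilde q+\tilde\zeta)\in\cX$. Revealing the answer conditions one of $U,V$ on the image of a known vector, which again preserves the property. This proves the claim.

\textbf{Step 3: a good event.} At most $3K+1$ matrices $\Gamma_1,\Gamma_2,\dots$ are used; extend the sequence independently to this length. Let $\mathcal R_j\subseteq\R^m$ be spanned by $e_1$ and the rows of $\Gamma_1,\dots,\Gamma_{j-1}$. For $C\in\{I,J,J^T,JJ^T\}$, write $C\Gamma_j=F^\parallel+F^\perp$ by projecting the rows onto $\mathcal R_j$ and $\mathcal R_j^\perp$. Put $\eta=(12K+4)^{-1/2}$. As $m\to\infty$, the following two properties hold with probability $1-o(1)$.
\begin{enumerate}
\item[(i)] For all $j$ and $C$, we have $\|F^\perp\|\ge\frac12\sqrt{Tm}$ and $\|F^\parallel\|\le\eta\|F^\perp\|$.
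\item[(ii)] There is $\pi\in\R^m$ with $\pi_1=1$, $\|\pi\|\le2$, and $\Gamma_j\pi=0$ for all $j$.
\end{enumerate}
For (i), the expectation $\E\|F^\parallel\|^2=\|C\|_F^2\dim\mathcal R_j$ is bounded independently of $m$, while $\|F^\perp\|^2/m\to\|C\|_F^2\ge T$ in probability. For (ii), the rows of all $\Gamma_j$ span a uniformly random subspace of fixed dimension. The component $e_1^\perp$ of $e_1$ orthogonal to this subspace has norm tending to $1$, and we take $\pi=e_1^\perp/\|e_1^\perp\|^2$.

For large $m$, properties (i), (ii) and the second event of \eqref{eq:markov} hold together with probability at least $3/4$. The remaining argument is deterministic on this event.

\textbf{Step 4: a small residual requires reaching the end of the chain.} Suppose that $\|A\bar x-b\|\le\beta/8$. Then $X=\frac{\sqrt\lambda}{2\beta}V^{-1}(\bar x)$ lies in $\cX$ and satisfies $\|JX-E\|\le1/8$. By \eqref{eq:J}, $\|X\|\le2T$. By (ii), $\|JX\pi-e_1\|\le1/4$. The vector $w=(1,\delta,\dots,\delta)$ satisfies $J^Tw=\delta e_T$ and $\|w\|\le\sqrt2$. Taking the inner product with $w$ gives $|\delta(X\pi)_T-1|\le1/2$. Hence
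\begin{equation}\label{eq:reach}
X\in\cX,\qquad\|X\|\le2T,\qquad(X\pi)_T\ge1/2 .
\end{equation}

Recall that $\Gamma_j\pi=0$, $E\pi=e_1$, and $J$ is lower bidiagonal. By induction, after $k$ downlink calls the vector $Z\pi$ is supported on the first $k$ coordinates for $Z\in\cX$, and on the first $k+1$ coordinates for $Z\in\cY$. If $T=K+1$, this contradicts \eqref{eq:reach}. It remains to treat $\sd>0$ and $T\ge C_0(1+KD_y^2/\sd^2)$.

\textbf{Step 5: the potential.} Let $\Lambda=\operatorname{diag}(2,4,\dots,2^T)$ and $\omega(Z)=\|\Lambda Z\pi\|$. This is a seminorm that vanishes on every $C\Gamma_j$. Conjugating $J$ and $J^T$ by $\Lambda$ shows that
\[
\omega(JZ)\le3\,\omega(Z),\qquad\omega(J^TZ)\le\tfrac32\,\omega(Z).
\]
For a subspace $\cS$, let $\Phi(\cS)$ be the sum of $\omega^2$ over an orthonormal basis. It is the squared Hilbert--Schmidt norm of the map $Z\mapsto\Lambda Z\pi$ on $\cS$. In particular, it does not depend on the basis, and $\omega(Z)\le\sqrt{\Phi(\cS)}\,\|Z\|$ for $Z\in\cS$. Put $\Phi=\Phi(\cX)+\Phi(\cY)$. Initially $\Phi=4$.

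Consider the operation that uses $\Gamma_j$. It adds at most one vector to each $\cS\in\{\cX,\cY\}$. This vector has the form $Z=Z_0+F$, where $F$ is a positive multiple of some $C\Gamma_j$, and $Z_0$ is one of $0$, $J^T\tilde q$, $JJ^T\tilde q$. Decompose $F=F^\parallel+F^\perp$ as in Step~3. The rows of $Z_0$ and of all elements of $\cS$ lie in $\mathcal R_j$. Let $Z_\cS$ be the orthogonal projection of $Z$ onto $\cS$. Then
\[
\|Z-Z_\cS\|\ge\|F^\perp\|,\qquad\|Z_\cS\|\le\|Z_0\|+\eta\|F^\perp\| .
\]
Adding $Z$ therefore increases $\Phi(\cS)$ by
\[
\frac{\omega(Z-Z_\cS)^2}{\|Z-Z_\cS\|^2}\le\bigg(\frac{\omega(Z_0)+\sqrt\Phi\,\|Z_0\|}{\|F^\perp\|}+\eta\sqrt\Phi\bigg)^2,
\]
where $\Phi$ is the value before the operation. In operations 1 and 2, $Z_0=0$. In operation 3, we have $\tilde q\in\cY$, so
\[
\omega(Z_0)\le4.5\sqrt\Phi\,\|q\|,\qquad\|Z_0\|\le4\|q\|,\qquad\|F^\perp\|\ge\sd/2 .
\]
Thus each operation multiplies $\Phi$ by at most
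\[
1+2\big(17\|q\|/\sd+\eta\big)^2\le\exp\big(1156\,\|q\|^2/\sd^2+4\eta^2\big),
\]
where we set $q=0$ in operations 1 and 2. By \eqref{eq:markov} and the choice of $\eta$, the final value satisfies $\Phi\le4\exp(1+10^4KD_y^2/\sd^2)$. For $X$ from \eqref{eq:reach}, this gives
\[
(X\pi)_T\le2^{-T}\omega(X)\le2^{-T}\cdot4T\exp\big(1+5000\,KD_y^2/\sd^2\big)<\tfrac12
\]
if $C_0$ is large enough. This contradiction proves \eqref{eq:goal} and the theorem. \qed

\subsection{Proofs of Lemma~\ref{lem:transfer} and Theorem~\ref{th:upper}}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Since $(1-\alpha)y^k+\alpha q^k=y^{k+1}$, we have
\begin{equation}\label{eq:filter}
\hat y^{k+1}=(1-\alpha)\hat y^k+\alpha(q^k+\zeta^k).
\end{equation}
By induction, $g_i^k=A_i^T\hat y^k$, which gives the first equation. The definitions of the new variables give
\[
\alpha(z^k-\hat v^k)=\alpha(z^k-v^k)+\gamma_ze^k,\qquad
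\tfrac\alpha2(\hat y^k-\hat u^k)=\tfrac\alpha2(y^k-u^k)+\alpha e^k .
\]
Substitute these identities and $e^{k+1}-e^k=-\alpha e^k+\alpha\zeta^k$ into lines 5--7 of Algorithm~\ref{alg}. This yields the other four equations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
\textbf{Step 1: scaled variables.} Write $W=(P,Q)$, where
\[
P=\Big(\frac x{\sqrt{\gamma_x}},\frac z{\sqrt{\gamma_z}},\frac{\hat v}{\sqrt{\gamma_z}}\Big),\qquad
Q=\Big(\frac{\hat y}{\sqrt{\gamma_y}},\frac{\hat u}{\sqrt{\gamma_y}}\Big).
\]
Define the linear map $M$ by $\ip Q{MP}=\ip{\hat y}{Ax-z}$, and put
\[
\Psi(P)=r(x)+\ell(z),\qquad\varphi(P)=\tfrac\alpha2\|P_2-P_3\|^2,\qquad\psi(Q)=\tfrac\alpha4\|Q_1-Q_2\|^2 .
\]
The function in \eqref{eq:ext} becomes $\mathcal L(P,Q)=\Psi(P)+\varphi(P)+\ip Q{MP}-\psi(Q)$. Both $\varphi$ and $\psi$ are convex and $2\alpha$-smooth. Also
\[
\|M\|_{\rm op}^2\le\gamma_y(\gamma_x\lambda+\gamma_z)\le2\lambda D_x^2D_y^2/B^2\le1/16 .
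\]
Hence $H=\begin{pmatrix}I&-M^T\\-M&I\end{pmatrix}$ satisfies $\frac34I\preceq H\preceq\frac54I$. We write $\|W\|_H^2=\ip W{HW}$.

Neither $\Psi$ nor $M$ involves $\hat v$. Lemma~\ref{lem:transfer} therefore says that $W^0=0$ and $W^{k+1}=W^k_++\nu^k$, where $W^k_+=(P_+^k,Q_+^k)$ is the deterministic step
\[
P_+^k=\prox_\Psi\big(P^k-\nabla\varphi(P^k)-M^TQ^k\big),\qquad
Q_+^k=Q^k-\nabla\psi(Q^k)+M(2P_+^k-P^k),
\]
and
\[
\nu^k=\Big(0,\ 0,\ -\sqrt{\gamma_z}\,\zeta^k,\ \frac{\gamma_y\xi^k+\alpha\zeta^k}{\sqrt{\gamma_y}},\ -\frac{\alpha\zeta^k}{\sqrt{\gamma_y}}\Big).
\]
The deterministic step is Lipschitz, so all iterates have finite second moments. The vectors $\nu^k$ are martingale differences, and $\E\ip{\xi^k}{\zeta^k}=0$. Using $\sd\le D_y$, we obtain
\begin{equation}\label{eq:var}
\sum_{k<N}\E\|\nu^k\|^2\le N\Big(\gamma_z\sd^2+\gamma_y\su^2+\frac{2\alpha^2\sd^2}{\gamma_y}\Big)\le B+\frac B8\le2B .
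\end{equation}

\textbf{Step 2: one iteration.} We use the standard estimate for the deterministic step \citep{cp}, and include its derivation. For any $W=(P,Q)$, the optimality condition for the proximal operator, convexity and smoothness give
\begin{align*}
\Psi(P^k_+)-\Psi(P)&\le\ip{P^k-P^k_+-\nabla\varphi(P^k)-M^TQ^k}{P^k_+-P},\\
\varphi(P^k_+)-\varphi(P)&\le\ip{\nabla\varphi(P^k)}{P^k_+-P}+\alpha\|P^k_+-P^k\|^2,\\
\psi(Q^k_+)-\psi(Q)&\le\ip{Q^k-Q^k_++M(2P^k_+-P^k)}{Q^k_+-Q}+\alpha\|Q^k_+-Q^k\|^2 .
\end{align*}
Add these inequalities to the identity
\[
\ip Q{MP^k_+}-\ip{Q^k_+}{MP}=\ip{M^TQ^k_+}{P^k_+-P}-\ip{MP^k_+}{Q^k_+-Q}.
\]
Since $\alpha\le1/4$ and $H\succeq\frac34I$, the result is
\begin{align}
\mathcal L(P^k_+,Q)-\mathcal L(P,Q^k_+)
&\le\ip{H(W^k-W^k_+)}{W^k_+-W}+\alpha\|W^k_+-W^k\|^2\notag\\
&\le\tfrac12\|W^k-W\|_H^2-\tfrac12\|W^k_+-W\|_H^2-\tfrac18\|W^k_+-W^k\|^2 .\label{eq:det}
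\end{align}
For $\|y\|\le D_y$, let $W_y$ be the scaled version of $(x^*,Ax^*,Ax^*,y,y)$. Then $\|W_y\|^2\le5B$. For $W=W_y$, the left side of \eqref{eq:det} is at least $L(x^{k+1},z^{k+1},y)-f^*$. Substituting $W^{k+1}=W^k_++\nu^k$ gives
\begin{multline}\label{eq:step}
L(x^{k+1},z^{k+1},y)-f^*+\tfrac18\|W^k_+-W^k\|^2\\
\le\tfrac12\|W^k-W_y\|_H^2-\tfrac12\|W^{k+1}-W_y\|_H^2+\ip{H\nu^k}{W^k_+-W_y}+\tfrac12\|\nu^k\|_H^2 .
\end{multline}

\textbf{Step 3: the error.} Sum \eqref{eq:step} over $k<N$ and apply Jensen's inequality. Then maximize over $\|y\|\le D_y$ and take expectations. The terms $\ip{H\nu^k}{W_+^k}$ have mean zero, and \eqref{eq:var} gives $\E\|\sum_kH\nu^k\|\le\frac54\sqrt{2B}$. Consequently,
\[
N\,\E\big[\ell(\bar z)+r(\bar x)+D_y\|A\bar x-\bar z\|-f^*\big]
\le\tfrac58\cdot5B+\tfrac54\sqrt{2B}\sqrt{5B}+\tfrac58\cdot2B\le9B .
\]
Since $\ell$ is $D_y$-Lipschitz, the expression in brackets is at least $f(\bar x)-f^*$.

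\textbf{Step 4: the power.} Take $y=y^*$ in \eqref{eq:step}, so that $L(x^{k+1},z^{k+1},y^*)\ge f^*$. Summing and taking expectations, we get, for every $k\le N$,
\[
\tfrac38\,\E\|W^k-W_{y^*}\|^2+\tfrac18\sum_{j<k}\E\|W^j_+-W^j\|^2\le\tfrac{35}8B .
\]
Together with \eqref{eq:var}, this implies $\E\|W^k\|^2\le36B$ and $\sum_{k<N}\E\|W^{k+1}-W^k\|^2\le37B$. In the original scale,
\[
\E\|x^k\|^2\le36D_x^2,\qquad\E\|\hat y^k\|^2\le36D_y^2,\qquad\sum_{k<N}\E\|\hat y^{k+1}-\hat y^k\|^2\le37D_y^2 .
\]
Thus $\E\|p^k\|^2\le18^2D_x^2$. By \eqref{eq:filter}, $q^k=\hat y^k+(\hat y^{k+1}-\hat y^k)/\alpha-\zeta^k$. Minkowski's inequality now gives
\[
\Big(\frac1N\sum_{k<N}\E\|q^k\|^2\Big)^{1/2}\le\big(6+4\sqrt{37}+1\big)D_y\le32D_y .
\]
This proves (a).

\textbf{Step 5: arbitrary noise levels.} The output $0$ has error at most $D_yD_z$, because $r$ is minimized at $0$ and $\ell$ is $D_y$-Lipschitz. Put $\rho=\max\{1,\lceil32^2\sd^2/D_y^2\rceil\}$. If $K<\rho$, then $\cE_K\ge cD_yD_z$, and we return $0$.

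Otherwise, run Algorithm~\ref{alg} for $N=\lfloor K/\rho\rfloor\ge K/(2\rho)$ iterations. Divide each query by $32$, send it $\rho$ times, and multiply the average answer by $32$. The resulting noise satisfies Assumption~\ref{as:noise} with levels $32\su/\sqrt\rho$ and $32\sd/\sqrt\rho\le D_y$. Apply part (a) with these levels. The actual queries obey \eqref{eq:power}, and the error is
\[
\mathcal O\Big(\frac{\rho\sqrt\lambda D_xD_y}K+\frac{D_z\sd+D_y\su}{\sqrt K}\Big),\qquad\rho\le1+32^2\sd^2/D_y^2 .
\]
Choosing in advance between this method and the output $0$, according to which bound is smaller, proves (b).
\end{proof}

\end{document}
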